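# Randomized Gossiping with Entropy Weights: Within a Logarithmic Factor of the Best Schedule for Every Bounded Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** In randomized gossiping, the endpoints of a randomly drawn edge repeatedly average their values. The edge distribution is usually designed for the worst input, by maximizing a spectral gap or by using effective resistances. We show that one distribution, computed from the graph alone, competes on every bounded input with a planner who sees that input and chooses the entire sequence of edges. Let the graph be connected with $n$ nodes, let the initial values lie in $[-1,1]$, and allow unequal wake-up rates. If some sequence of $T$ pairwise averagings reaches root-mean-square error $\varepsilon$, our gossip reaches error $2\varepsilon$ in $O(T\varepsilon^{-2}\log n)$ steps. No data-independent rule for choosing pairwise averagings improves this bound by more than a constant factor on all graphs. Effective resistance weights can lose a factor $\Omega(n)$ against the planner, and gap-optimal weights a factor $\Omega(n^2)$. With momentum and a common clock, the same distribution competes with optimal transport of the values, and $\log n$ improves to $\sqrt{\log n}$. Its spectral gap is also within $O(\log n)$ of the best possible. The distribution is computed in deterministic polynomial time. Its main component weights each edge according to the entropy that the edge produces in an auxiliary averaging process.

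**Keywords:** randomized gossiping algorithms · distributed averaging · effective resistance · competitive analysis · optimal transport

## 1 Introduction

Let $\mathcal G=(V,E)$ be a simple, connected, undirected graph with $n\ge2$ nodes and diameter $D$, in which every node holds a number. In randomized gossiping [3], each step draws an edge from a fixed distribution $p$, and the two endpoints replace their numbers by their mean. The only design choice is $p$. The standard criterion is the spectral gap of the expected iteration matrix, which can be maximized by semidefinite programming.

That program is expensive to solve over a network. Aybat and Gürbüzbalaban [2] therefore proposed sampling edges in proportion to their effective resistances (ER). Can, Soori, Aybat, Dehnavi and Gürbüzbalaban [1] proved that ER weights beat uniform weights by a factor $\Theta(n)$ on the barbell graph, and that they average in $O(Dn^3\log(1/\varepsilon))$ steps on every graph. The premise of their work is that the graph alone reveals which edges should be used. This paper asks how far that premise can be taken.

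The strongest competitor is a planner who sees the initial values and then selects every edge. The planner can ignore regions that already agree and spend its steps on the bottlenecks that matter for this input. A spectral gap says little about such a competitor, since it describes only the slowest input. We show that, for bounded inputs, all this knowledge is worth only a logarithmic factor.

**Contributions.** First, we construct a distribution $p^\star$ on every connected graph with the following property. For every input in $[-1,1]^n$, its root-mean-square error after $k$ steps exceeds that of the best $T$-step schedule by $O(\sqrt{T\log n/k})$, simultaneously for all $T$ and $k$ (Result 1). This is optimal in the worst case over graphs, even among non-stationary data-independent rules. ER weights and gap-optimal weights miss it by polynomial factors (Result 2).

Second, we consider a stronger planner, who may move mass along edges arbitrarily and pays only the transport cost. No schedule of pairwise averagings can match this planner. With momentum, $p^\star$ matches it up to a factor $O(\sqrt{\log n})$, in the same sense (Result 3).

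Third, $p^\star$ gives up at most a factor $O(\log n)$ in the classical spectral criterion, and it is computed without semidefinite programming (Result 4).

**Related work.** The optimal spectral gap is studied in [3, 4]. Olesker-Taylor and Zanetti [5] showed that a gap of order $1/(nD^2)$ per step is always attainable. Greedy gossip [6] lets the edge depend on the current values, and [7] studies schedules that terminate exactly. Input-dependent rates for a given distribution appear in [8]. We know of no earlier guarantee that compares one distribution with all data-dependent schedules on general graphs.

The closest analogue is oblivious routing, where one scheme is $O(\log n)$-competitive in congestion for all demands [10]. Goranci, Henzinger, Räcke and Sricharan [11] recently showed that a single electrical network suffices for this. Those results bound the congestion of a prescribed demand, whereas we bound the running time of a diffusion.

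Our proofs adapt several known ideas:

- Entropy serves as a potential for averaging in cut-matching games [12], and it controls the overlap of neighbouring random walks in [13].
- Proposition 3 is an inequality of Hajłasz type [14], and Lemma 5 is a discrete counterpart of Loeper's inequality [15].
- Lemma 1 uses forward and backward martingales as in [16], and is closely related to Gao's bound for products of projections [17].
- The summation over scales in Proposition 4 follows an idea of Ding, Lee and Peres [18].
- The resistance iteration is that of Cohen, Cousins, Lee and Yang [19], and the momentum scheme is that of Even et al. [9].

The optimality of ER weights on the barbell in [1] rests on a lower bound for doubly stochastic matrices, so it concerns equal wake-up rates. We allow unequal rates, as ER gossiping itself does. With them the barbell admits a gap of order $1/n$: give the bridge probability $1/2$ and spread the rest evenly over the edges adjacent to it.

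**Outline.** Section 2 defines the benchmarks and the algorithms. Section 3 states the main results, Section 4 proves them, and Section 5 concludes. Appendices A and B contain supporting proofs.

**Notation.** Norms are Euclidean, $\log$ is natural, and $d(u,v)$ is graph distance. We write $\mathbf 1_u$ for a standard basis vector. For an arbitrarily oriented edge $e=uv$ and a map $F$ on $V$, put $b_e=\mathbf 1_u-\mathbf 1_v$ and $\nabla_eF=F(u)-F(v)$. For weights $w\ge0$, put $|w|=\sum_ew_e$ and $L_w=\sum_ew_eb_eb_e^\top$. When $w$ has connected support, $R_e(w)=b_e^\top L_w^\dagger b_e$ is the effective resistance. Square roots of vectors are taken entrywise.

## 2 Preliminaries

### 2.1 Randomized gossiping

Averaging across $e$ multiplies the vector of values by $W_e=I-\frac12b_eb_e^\top$. From an input $y^0=x$, gossiping with distribution $p$ sets $y^k=W_{e_k}y^{k-1}$, where the edges $e_k$ are independent with law $p$. To implement it, node $u$ wakes up at a rate proportional to $\sum_vp_{uv}$ and calls $v$ with probability proportional to $p_{uv}$. Uniform gossiping wakes a uniform node, which calls a uniform neighbour. ER gossiping takes $p_e$ proportional to the resistance of $e$ under unit conductances.

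The expected iteration matrix is $I-\frac12L_p$. Its spectral gap is half of $\lambda(p)$, the second smallest eigenvalue of $L_p$. Let $\lambda^\star=\max_p\lambda(p)$. With $\bar y$ the mean of the entries of $y$, we measure error by

$$\operatorname{err}(y)=\frac{\|y-\bar y\mathbf 1\|}{\sqrt n},\qquad \mathcal E_k(x)=\big(\mathbb E\operatorname{err}(y^k)^2\big)^{1/2}.$$

### 2.2 Data-dependent benchmarks

For $x\in[-1,1]^n$, the best error attainable with at most $T$ averagings is

$$\mathrm{OPT}_T(x)=\min\big\{\operatorname{err}(W_{e_t}\cdots W_{e_1}x):\ 0\le t\le T,\ e_1,\dots,e_t\in E\big\}.$$

An *oblivious rule* is any random sequence of edges whose law does not depend on $x$. Its *overhead* is the infimum of all $K$ such that

$$\mathcal E_k(x)\le\mathrm{OPT}_T(x)+\sqrt{KT/k}\qquad\text{for all }x\in[-1,1]^n,\ T\ge0,\ k\ge1.$$

The transport benchmark is

$$\mathrm{TR}_T(x)=\min\Big\{\operatorname{err}(y):\ y\in[-1,1]^n,\ x-y=\sum_e\phi_eb_e,\ \sum_e|\phi_e|\le T\Big\}.$$

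One averaging moves at most one unit of mass, so $\mathrm{TR}_T\le\mathrm{OPT}_T$.

### 2.3 Entropy-weighted gossiping

Start the heat flow of $\mathcal G$ from the identity matrix. The squared Frobenius norm dissipated across an edge, over all time, is exactly the effective resistance of that edge. Our main weights replace squared norm by entropy, and replace the heat flow by the following greedy process.

> **Algorithm 1: Equalize$(\delta,J)$**
>
> Initialize $A=I$. Node $u$ stores the row $a_u$ of $A$.
>
> For $j=0,1,\dots,J$:
>
> 1. While some edge $uv$ has $\delta(a_u,a_v)>4^{-j}$, pick any such edge and replace both rows by their mean.
> 2. Let $N_j(e)$ be the number of times $e$ was picked in this phase. Let $A^j$ be the current matrix, with rows $a^j_u$.

We combine three distributions.

*Entropy weights.* Run Algorithm 1 with $J=\lceil\log_2D\rceil$ and

$$\delta(a,b)=\sum_z\frac{(a_z-b_z)^2}{a_z+b_z},$$

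where $0/0=0$. Set $w=\sum_j4^{-j}N_j$ and $p^{\rm ent}=w/|w|$.

*Iterated resistance weights.* Put $c^0\equiv1$ and $c_e^{s+1}=c_e^s\widetilde R_e^s$, where $\widetilde R_e^s$ is $R_e(c^s)$ rounded up to an integer power of two. Up to this rounding, $c^1$ is the vector of ER weights. With $S=\lceil\log_2(2n)\rceil$, set $\bar c=\frac1S\sum_{s=1}^Sc^s$ and $p^{\rm res}=\bar c/|\bar c|$.

*Euclidean weights.* Run Algorithm 1 afresh with $\delta(a,b)=\|a-b\|^2$ and last phase $J'=\lceil\log_4(4n^3)\rceil$. Let $N'$ be the sum of the counts over all phases, and set $p^{\rm euc}=N'/|N'|$.

Our distribution is

$$p^\star=\tfrac13\big(p^{\rm ent}+p^{\rm res}+p^{\rm euc}\big).$$

The first component finds the bottlenecks at every distance scale. The second controls the randomness of the iterations. The third is needed only for Result 4.

### 2.4 Gossiping with momentum

Following [9], let each edge $e$ ring at the times of an independent Poisson process of rate $p^\star_e$. The expected number of steps by time $t$ is then $t$. Every node knows $n$ and the current time.

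> **Algorithm 2: Gossiping with momentum**
>
> Initialize $y=z=x$.
>
> Between rings, $z$ is constant and $\dot y=\frac2t(z-y)$.
>
> When $e$ rings at time $t$, update simultaneously $y\leftarrow W_ey$ and $z\leftarrow z-\frac{t}{48n}b_eb_e^\top y$.

## 3 Main Results

Our first result compares $p^\star$ with every schedule on every bounded input. We have not optimized the constants.

**Result 1.** *On every connected graph, gossiping with $p^\star$ satisfies*

$$\mathcal E_k(x)\le\mathrm{OPT}_T(x)+\sqrt{\frac{C_1T\log n}{k}}$$

*for all $x\in[-1,1]^n$ and all integers $T\ge0$ and $k\ge1$, where $C_1=3.1\times10^5$.*

Thus, if a planner reaches error $\varepsilon$ in $T$ steps, $p^\star$ reaches error $2\varepsilon$ in $O(T\varepsilon^{-2}\log n)$ steps without knowing $x$, $T$ or $\varepsilon$. For an arbitrary $x\in\mathbb R^n$, rescaling gives the same bound with the last term multiplied by half the range of $x$.

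The next result shows that both $\log n$ and $\varepsilon^{-2}$ are necessary, and that the familiar weights fall well short.

**Result 2.**

*(i) Let $h\ge2$ and $1\le q\le2^h$ be integers. Let $\mathcal G$ be the Cartesian product of the $h$-dimensional hypercube and a cycle of length $2hq$. Put $T=n/(2q)$ and $k=\lfloor nh/24\rfloor$. For every oblivious rule there is $x\in[-1,1]^n$ with*

$$\mathrm{OPT}_T(x)=0\qquad\text{and}\qquad\mathcal E_k(x)^2\ge\frac1{12q}.$$

*In particular, every oblivious rule has overhead at least $(\log n)/700$ on $\mathcal G$.*

*(ii) On two equal cliques joined by a perfect matching, ER gossiping and uniform gossiping have overhead $\Omega(n)$.*

*(iii) There is a family of trees on which every distribution maximizing the spectral gap has overhead $\Omega(n^2)$.*

Results 1 and 2(i) show that the worst-case price of ignoring the data is $\Theta(\log n)$. Momentum lowers this price while strengthening the benchmark.

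**Result 3.** *On every connected graph, Algorithm 2 satisfies*

$$\big(\mathbb E\operatorname{err}(y(t))^2\big)^{1/2}\le\mathrm{TR}_T(x)+\sqrt{\frac{2512\,T\sqrt{\log n}}{t}}$$

*for all $x\in[-1,1]^n$, $T\ge0$ and $t>0$.*

**Remark.** Pairwise averaging alone cannot satisfy such a bound. On a path, let $x$ increase linearly from $-1$ to $1$. Transport reaches consensus at cost $O(n^2)$. By Lemma 1 below, halving the error takes $\Omega(n^3)$ averagings.

Finally, we turn to the classical criterion and to the cost of the construction.

**Result 4.** *On every connected graph, $\lambda(p^\star)\ge\lambda^\star/(312\log n)$. The entropy run uses at most $8nD^2\log n$ row averagings, and the Euclidean run uses at most $52(\log n)/\lambda^\star$. The distribution $p^\star$ is computable in deterministic polynomial time.*

**Remark.** Each test and update in Algorithm 1 involves only two neighbours, and the order of updates within a phase is arbitrary. The rows have length $n$, and an edge must be retested after either endpoint changes. Ending a phase and normalizing the weights require network-wide aggregation. We make no optimality claim for the communication cost of this precomputation.

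## 4 Proofs of Main Results

Write $L=L_{p^\star}$. Since $p^{\rm res}$ is positive on every edge, the kernel of $L$ consists of the constant vectors. Lemma 8 in Appendix B gives

$$R_e(p^\star)\le R:=12n\qquad\text{for every }e\in E.\tag{1}$$

We study schedules through an associated random walker. Fix edges $e_1,\dots,e_T$ and let $B=W_{e_T}\cdots W_{e_1}$, a doubly stochastic matrix. Let $Z_0$ be a uniform node. If $Z_{l-1}\in e_l$, let $Z_l$ be a uniform endpoint of $e_l$; otherwise let $Z_l=Z_{l-1}$. Every $Z_l$ is uniform, and

$$\mathbb P(Z_0=v,\ Z_T=u)=B_{uv}/n.$$

The reversed sequence is the walker of the reversed schedule.

Let $I_l$ be the indicator of $Z_{l-1}\in e_l$, which is the same event as $Z_l\in e_l$. Thus $\mathbb EI_l=2/n$. For a vector-valued map $F$ on $V$, let $m_l$ be the mean of $F$ over the endpoints of $e_l$. Then

$$F(Z_T)-F(Z_0)=M-M',\qquad M=\sum_lI_l\big(F(Z_l)-m_l\big),\quad M'=\sum_lI_l\big(F(Z_{l-1})-m_l\big).\tag{2}$$

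Given $Z_0,\dots,Z_{l-1}$, the $l$th term of $M$ equals $\pm\frac12I_l\nabla_{e_l}F$ with equal probabilities. So $M$ is the final value of a martingale. The same holds for $M'$ in reversed time.

**Lemma 1.** *For every schedule and every $F$,*

$$\sum_{u,v}B_{uv}\|F(u)-F(v)\|^2\le2\sum_l\|\nabla_{e_l}F\|^2.$$

*In particular, $\|f\|^2-\langle f,Bf\rangle\le\sum_l(\nabla_{e_l}f)^2$ for $f\in\mathbb R^n$.*

*Proof.* Orthogonality of martingale increments gives

$$\mathbb E\|M\|^2=\mathbb E\|M'\|^2=\frac1{2n}\sum_l\|\nabla_{e_l}F\|^2.$$

Apply $\|M-M'\|^2\le2\|M\|^2+2\|M'\|^2$ and multiply by $n$. For the second claim, use $\sum_{u,v}B_{uv}(f_u-f_v)^2=2\|f\|^2-2\langle f,Bf\rangle$. ∎

### 4.1 Proof of Result 1 via entropy and multiscale analysis

The planner may concentrate on a few edges, so we do not compare its Laplacian with ours. We follow the mass that it moves, and show that this displacement has small electrical energy in the network $p^\star$. Throughout this subsection, $A^j$ and $N_j$ refer to the entropy run.

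**Lemma 2.** *The entropy run terminates, and $0<|w|\le2n\log n$. For every $j$, the map $F_j(u)=2^j\sqrt{a_u^j}$ satisfies $\|\nabla_eF_j\|\le1$ on every edge.*

*Proof.* The rows of $A$ are probability vectors, so the sum of their Shannon entropies lies in $[0,n\log n]$. Averaging rows $a$ and $b$ increases this sum by

$$\sum_z\Big(a_z\log\frac{2a_z}{a_z+b_z}+b_z\log\frac{2b_z}{a_z+b_z}\Big)\ge\frac12\delta(a,b).$$

Here we used $(1+t)\log(1+t)+(1-t)\log(1-t)\ge t^2$ with $t=(a_z-b_z)/(a_z+b_z)$. Each step of phase $j$ therefore gains more than $4^{-j}/2$. This gives termination and the upper bound on $|w|$. Initially $\delta=2$ on every edge, so $|w|>0$.

The last claim follows from the stopping rule and $\|\sqrt a-\sqrt b\|^2\le\delta(a,b)$. ∎

For $u\ne v$, let $j(u,v)$ be the least $j$ with $\|\sqrt{a_u^j}-\sqrt{a_v^j}\|\le1$. Define

$$\rho(u,v)=4^{j(u,v)},\qquad\rho(u,u)=0.$$

By Lemma 2 and the triangle inequality, $j(u,v)\le\lceil\log_2d(u,v)\rceil\le J$. Hence

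$$\rho(u,v)\le4d(u,v)^2.\tag{3}$$

Effective resistance bounds a squared potential difference in terms of the energy of the whole network. The next proposition uses only the shares of that energy assigned to the two nodes.

**Proposition 3.** *For every $f\in\mathbb R^n$ there is $g\in\mathbb R^n$ such that $\|g\|^2\le16\,n\log n\cdot f^\top Lf$ and*

$$(f_u-f_v)^2\le8\rho(u,v)\,(g_u^2+g_v^2)\qquad\text{for all }u,v.$$

*Proof.* Define nonnegative numbers $s_j(u)$ and $g_u$ by

$$s_j(u)^2=\sum_zA^j_{uz}(f_u-f_z)^2,\qquad g_u^2=\sum_{j=0}^J4^{-j}s_j(u)^2.$$

The matrix $A^j$ is the product of the averagings made in phases $0,\dots,j$. Lemma 1 therefore gives $\sum_us_j(u)^2\le2\sum_{i\le j}f^\top L_{N_i}f$. Summing over $j$,

$$\|g\|^2\le2\sum_i\Big(\sum_{j\ge i}4^{-j}\Big)f^\top L_{N_i}f\le\frac83f^\top L_wf.$$

Lemma 2 gives $w\le6n\log n\cdot p^\star$ entrywise, which proves the bound on $\|g\|^2$.

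Now fix $u\ne v$ and let $j=j(u,v)$. By the definition of $j(u,v)$, we have $\sum_z\sqrt{A^j_{uz}A^j_{vz}}\ge\frac12$. By Cauchy–Schwarz,

$$\tfrac12|f_u-f_v|\le\sum_z\sqrt{A^j_{uz}A^j_{vz}}\,\big(|f_u-f_z|+|f_z-f_v|\big)\le s_j(u)+s_j(v).$$

Square this inequality and use $s_j(u)^2\le4^jg_u^2$ and $s_j(v)^2\le4^jg_v^2$. ∎

Next we show that no schedule moves mass far, as measured by $\rho$. Applying Lemma 1 separately at each scale would lose a factor $J+1$. A fourth-moment estimate avoids this loss.

**Proposition 4.** *If $B$ is a product of $T$ pairwise averagings, then $\sum_{u,v}B_{uv}\rho(u,v)\le1186\,T$.*

*Proof.* Use the walker above and let $Q=\sum_lI_l$, so that $\mathbb EQ=2T/n$. If $j<j(u,v)$, then $\|F_j(u)-F_j(v)\|>2^j$. Also $4^{j(u,v)}=1+3\sum_{j<j(u,v)}4^j$. Hence

$$\mathbb E\rho(Z_0,Z_T)\le\mathbb EQ+3\sum_{j=0}^J4^j\,\mathbb P\big(\|F_j(Z_T)-F_j(Z_0)\|>2^j\big).\tag{4}$$

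Apply (2) to $F_j$. The event in (4) forces $\|M\|>2^{j-1}$ or $\|M'\|>2^{j-1}$.

Let $Q_j=\min(Q,4^j)$. Form $\widetilde M$ from $M$ by keeping the $l$th term only when $I_1+\dots+I_l\le4^j$. This condition is determined by $Z_0,\dots,Z_{l-1}$. By Lemma 2, the squared norms of the retained terms sum to at most $Q_j/4$. Lemma 9 in Appendix B then gives $\mathbb E\|\widetilde M\|^4\le\frac94\mathbb EQ_j^2$. Since $M=\widetilde M$ when $Q\le4^j$, Markov's inequality yields

$$\mathbb P\big(\|M\|>2^{j-1}\big)\le\mathbb P(Q>4^j)+36\cdot16^{-j}\,\mathbb EQ_j^2\le37\cdot16^{-j}\,\mathbb EQ_j^2.$$

The same bound holds for $M'$, because the reversed walker has the same count $Q$.

Splitting the following sum according to whether $4^j\le Q$ gives two geometric series, so

$$\sum_{j\ge0}4^{-j}Q_j^2\le\tfrac43Q+\tfrac43Q=\tfrac83Q.$$

Thus (4) is at most $(1+3\cdot2\cdot37\cdot\frac83)\,\mathbb EQ=593\,\mathbb EQ$. Multiply by $n$. ∎

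**Lemma 5.** *Let $z=\sum_{u,v}\pi_{uv}(\mathbf 1_u-\mathbf 1_v)$, where the real coefficients satisfy $\sum_v(|\pi_{uv}|+|\pi_{vu}|)\le2$ for every $u$. Then*

$$z^\top L^\dagger z\le256\,n\log n\sum_{u,v}|\pi_{uv}|\rho(u,v).$$

*Proof.* Proposition 3 and Cauchy–Schwarz give, for every $f$,

$$\langle f,z\rangle^2\le8\sum_{u,v}|\pi_{uv}|\rho(u,v)\cdot\sum_{u,v}|\pi_{uv}|(g_u^2+g_v^2)\le16\|g\|^2\sum_{u,v}|\pi_{uv}|\rho(u,v).$$

Take $f=L^\dagger z$, for which $\langle f,z\rangle=f^\top Lf=z^\top L^\dagger z$, and use the bound on $\|g\|^2$. ∎

Inputs of small electrical energy decay quickly under gossiping. The next lemma is in the spirit of [8] and is proved in Appendix A.

**Lemma 6.** *If $z\perp\mathbf 1$, then gossiping with $p^\star$ from $z^0=z$ satisfies*

$$\mathbb E\|z^k\|^2\le\frac1k\Big(z^\top L^\dagger z+\frac R2\|z\|^2\Big).$$

*Proof of Result 1.* Let $B$ attain $\mathrm{OPT}_T(x)$, and put

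$$z=x-Bx=\sum_{u,v}B_{uv}x_v(\mathbf 1_v-\mathbf 1_u).$$

Since $|x_v|\le1$ and $B$ is doubly stochastic, Lemma 5 applies. Together with Proposition 4 it gives

$$z^\top L^\dagger z\le256\cdot1186\,Tn\log n.$$

The schedule changes at most $2T$ coordinates, each by at most $2$. Hence $\frac R2\|z\|^2\le48Tn\le70\,Tn\log n$. Lemma 6 now gives $\mathbb E\|z^k\|^2\le C_1Tn\log n/k$.

Gossiping is linear and never increases the error. Apply the same random edges to both terms of $x=Bx+z$. The triangle inequality in mean square gives

$$\mathcal E_k(x)\le\operatorname{err}(Bx)+\big(\mathbb E\|z^k\|^2/n\big)^{1/2}.$$

This is the claimed bound. ∎

### 4.2 Proof of Result 2 via test vectors

*Part (i).* Here $n=2^{h+1}hq$. Write a node as $(v,c)\in\{0,1\}^h\times\mathbb Z_{2hq}$. For $0\le a<q$ and $1\le i\le h$, define

$$\psi_a(c)=\max\Big\{0,\ 1-\frac{\operatorname{dist}(c,2ha)}h\Big\},\qquad x^{a,i}(v,c)=(-1)^{v_i}\psi_a(c).$$

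Each of these $qh$ vectors has mean zero. Each is sent to zero by averaging the $2^{h-1}(2h-1)\le T$ edges of direction $i$ in its support. Moreover,

$$\|x^{a,i}\|^2=2^h\,\frac{2h^2+1}{3h}\ge\frac n{3q}.$$

The functions $\psi_a$ have disjoint supports, and at most one of them changes along any edge of the cycle. So $\sum_{a,i}(\nabla_ex^{a,i})^2$ is at most $4$ on a cube edge and at most $1/h$ on a cycle edge.

Let $B$ be the random product of the first $k$ steps of the rule. Its law is the same for all inputs. By Lemma 1 and averaging over $(a,i)$, one of these vectors $x$ satisfies

$$\|x\|^2-\mathbb E\langle x,Bx\rangle\le\frac{4k}{qh}\le\frac n{6q}\le\frac{\|x\|^2}2.$$

Cauchy–Schwarz gives $\mathbb E\|Bx\|^2\ge\|x\|^2/4$, so $\mathcal E_k(x)^2\ge1/(12q)$.

Finally, $k\ge nh/48$ and $\log n\le2.4h$. The overhead is therefore at least $k/(12qT)\ge h/288\ge(\log n)/700$.

*Part (ii).* Let each clique have $m=n/2$ nodes. Let $x$ equal $1$ on the first clique and $-1$ on the second. Averaging the matching edges gives $\mathrm{OPT}_m(x)=0$.

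The endpoints of a matching edge are also joined by $m-1$ internally disjoint paths of length three. Its resistance is therefore at most $3/(m+2)$. By Foster's theorem the resistances of all edges sum to $n-1$, so an ER step uses the matching with probability at most $3/(n-1)$. The same bound holds for uniform gossiping, where the probability is $2/n$.

Each such step moves at most one unit of mass. After $k=\lfloor m(n-1)/6\rfloor$ steps, the mean over the first clique thus has expectation at least $1/2$. The error is at least the absolute value of that mean, so $\mathcal E_k(x)\ge1/2$. The overhead is at least $k/(4m)=\Omega(n)$.

*Part (iii).* Take a path $v_{-\ell},\dots,v_\ell$ and attach $2\ell$ new leaves to $v_0$, so that $n=4\ell+1$. Let $f(v_i)=i$, with $f=0$ on the new leaves. Let $x$ vanish on the path, equal $1$ on half of the new leaves, and equal $-1$ on the others.

Both vectors have mean zero, and $(\nabla_ef)^2+(\nabla_ex)^2=1$ on every edge. Hence every distribution $p$ satisfies

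$$1=f^\top L_pf+x^\top L_px\ge\lambda(p)/\mu,\qquad\mu:=\Big(2\sum_{j=1}^\ell j^2+2\ell\Big)^{-1}.\tag{5}$$

Equality is attainable. Give each new leaf edge probability $\mu$, and give $v_{i-1}v_i$ and its mirror image probability $\mu\sum_{j=i}^\ell j$. These probabilities sum to one. Deleting the row and column of $v_0$ from $L_p$ leaves one block per branch. Each block has a positive eigenvector with eigenvalue $\mu$, namely the restriction of $|f|$ or $|x|$. By Perron–Frobenius, $\mu$ is the least eigenvalue of the block. Interlacing then gives $\lambda(p)\ge\mu$.

For every optimal $p$, equality in (5) forces $L_px=\mu x$. Thus every new leaf edge has probability $\mu\le3/(2\ell^3)$. After $k=\lfloor\ell^3/10\rfloor$ steps, each new leaf is untouched with probability at least $0.85$. So $\mathcal E_k(x)^2\ge0.85\cdot2\ell/n$.

A planner can average $v_0$ once with each new leaf, alternating between positive and negative leaves and starting with a positive one. The value at $v_0$ lies in $[-1/3,0]$ before each pair of steps, and all final values lie in $[-1/2,1/2]$. Hence $\mathrm{OPT}_{2\ell}(x)^2\le(2\ell+1)/(4n)$.

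For large $\ell$, the two errors differ by at least $1/4$. The overhead is therefore at least $k/(32\ell)=\Omega(n^2)$. ∎

### 4.3 Proof of Result 3 via optimal transport

We need a version of the guarantee in [9] that allows an arbitrary comparison vector. It is proved in Appendix A.

**Lemma 7.** *For every $y^\circ\in\mathbb R^n$ with the same mean as $x$, Algorithm 2 satisfies*

$$\mathbb E\operatorname{err}(y(t))^2\le\operatorname{err}(y^\circ)^2+\frac{8R}{nt^2}(x-y^\circ)^\top L^\dagger(x-y^\circ).$$

*Proof of Result 3.* Let $\hat y$ attain $\mathrm{TR}_T(x)$. Decompose the corresponding flow into paths from the nodes with $x_u>\hat y_u$ to the nodes with $x_v<\hat y_v$, and discard cycles. This gives coefficients $\pi_{uv}\ge0$ with

$$x-\hat y=\sum_{u,v}\pi_{uv}(\mathbf 1_u-\mathbf 1_v),\qquad\sum_{u,v}\pi_{uv}d(u,v)\le T,\qquad\sum_v(\pi_{uv}+\pi_{vu})=|x_u-\hat y_u|\le2.$$

Fix $r>0$ and write $x-\hat y=z'+z''$, where $z'$ collects the pairs with $d(u,v)\le r$.

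The entries of $z''$ have absolute value at most $2$, and these absolute values sum to at most $2T/r$. So $\|z''\|^2\le4T/r$. For $z'$, Lemma 5 and (3) give

$$z'^\top L^\dagger z'\le1024\,rTn\log n.$$

Apply Lemma 7 with $y^\circ=\hat y+z''$. Since $8\cdot12\cdot1024\le314^2$,

$$\big(\mathbb E\operatorname{err}(y(t))^2\big)^{1/2}\le\mathrm{TR}_T(x)+2\sqrt{\frac T{rn}}+\frac{314\sqrt{rTn\log n}}t.$$

Choose $r=t/(157\,n\sqrt{\log n})$. Each of the last two terms then equals $2\sqrt{157\,T\sqrt{\log n}/t}$, which proves the result. ∎

### 4.4 Proof of Result 4 via spectral analysis

We first note that $\lambda^\star\ge n^{-3}$. A unit vector of mean zero has two entries that differ by at least $n^{-1/2}$. By Cauchy–Schwarz along a path, its energy on any spanning tree is at least $n^{-2}$. Now take $p$ uniform on such a tree.

Consider the Euclidean run, and put $\Psi=\|A-\frac1n\mathbf 1\mathbf 1^\top\|_F^2$. The columns of $A-\frac1n\mathbf 1\mathbf 1^\top$ have mean zero. Testing a gap-optimal Laplacian on them gives

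$$\lambda^\star\Psi\le\max_{uv\in E}\|a_u-a_v\|^2.\tag{6}$$

At the start of phase $j$, the right side is at most $4^{1-j}$. Each step of that phase lowers $\Psi$ by $\frac12\|a_u-a_v\|^2>\frac12 4^{-j}$. So a phase has at most $8/\lambda^\star$ steps. Since $J'+1\le6.5\log n$, we obtain $|N'|\le52(\log n)/\lambda^\star$.

At the end of the run, (6) gives $\Psi\le4^{-J'}n^3\le1/4$. Hence $\langle f,Af\rangle\le1/2$ for every unit vector $f\perp\mathbf 1$. Lemma 1 then gives $f^\top L_{N'}f\ge1/2$. Consequently

$$\lambda(p^\star)\ge\frac1{6|N'|}\ge\frac{\lambda^\star}{312\log n}.$$

By Lemma 2, the entropy run has at most $4^J|w|\le8nD^2\log n$ steps. In both runs the entries of $A$ are dyadic rationals with polynomially many bits, and all tests are rational.

The weights $c^s$ are powers of two. For $s\ge1$ they lie in $[(2n)^{-s},2]$, by the bounds in the proof of Lemma 8 and $R_e(c)\ge1/|c|$. So the $S$ resistance computations also take polynomial time. ∎

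## 5 Conclusions

For bounded inputs and root-mean-square error, the graph alone determines a gossip distribution that competes with every data-dependent schedule. The best possible overhead, in the worst case over graphs, is $\Theta(\log n)$. Neither effective resistances nor the optimal spectral gap achieve it, while entropy weights combined with iterated resistances do. With momentum, the same distribution competes with optimal transport at overhead $O(\sqrt{\log n})$.

We do not know whether the last factor is optimal. It is also open whether weights with overhead $O(\log n)$ can be computed by gossip with short messages at a cost close to that of one averaging run. Our constants are large, and we have not tested the construction numerically.

## Appendix A: Proofs of Lemmas 6 and 7

*Proof of Lemma 6.* Let $z\perp\mathbf 1$ and $z^+=W_ez$, with $e$ drawn from $p^\star$. Expanding the squares and using (1),

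$$\mathbb E\,(z^+)^\top L^\dagger z^+\le z^\top L^\dagger z-\|z\|^2+\tfrac R4z^\top Lz,\qquad\mathbb E\|z^+\|^2=\|z\|^2-\tfrac12z^\top Lz.$$

So $U(z)=z^\top L^\dagger z+\frac R2\|z\|^2$ satisfies $\mathbb EU(z^+)\le U(z)-\|z\|^2$. Summing over the steps gives $\sum_{l=0}^k\mathbb E\|z^l\|^2\le U(z^0)$. The terms are nonincreasing, which proves the claim. ∎

*Proof of Lemma 7.* The dynamics commutes with adding a constant, so assume that $x$ and $y^\circ$ have mean zero. Then $y$ and $z$ keep mean zero. Put $\gamma=t/(4R)=t/(48n)$ and

$$\Phi=\frac{t^2}{8R}\big(\|y\|^2-\|y^\circ\|^2\big)+(z-y^\circ)^\top L^\dagger(z-y^\circ).$$

The drift of $\Phi$ has four contributions:

- The explicit dependence on time contributes $\gamma(\|y\|^2-\|y^\circ\|^2)$.
- The motion between rings contributes $2\gamma\langle y,z-y\rangle$.
- The jumps of $y$ contribute $-\frac{t^2}{16R}y^\top Ly=-\gamma^2R\,y^\top Ly$.
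- The jumps of $z$ contribute $-2\gamma\langle y,z-y^\circ\rangle+\gamma^2\sum_ep^\star_eR_e(p^\star)(\nabla_ey)^2$.

By (1), their sum is at most

$$\gamma\big(\|y\|^2-\|y^\circ\|^2+2\langle y,y^\circ-y\rangle\big)=-\gamma\|y-y^\circ\|^2\le0.$$

The coefficient $2/t$ causes no singularity, since $y=z$ until the first ring. On a bounded time interval, $\max(\|y\|,\|z\|)$ does not increase between rings and grows by a bounded factor at each ring. The number of rings is Poisson, so all moments are finite and Dynkin's formula applies. Thus

$$\mathbb E\Phi(t)\le\Phi(0)=(x-y^\circ)^\top L^\dagger(x-y^\circ).$$

Drop the nonnegative second term of $\Phi(t)$ and divide by $nt^2/(8R)$. ∎

## Appendix B: Supporting Results

**Lemma 8** (after [19]). *Every edge satisfies $R_e(p^\star)\le12n$.*

*Proof.* For positive conductances $c$, we have $c_eR_e(c)\le1$, and Foster's theorem gives $\sum_ec_eR_e(c)=n-1$. Hence $c^s_e\le2$ and $|c^s|\le2(n-1)$ for $s\ge1$. Also $c^1_e\ge R_e(c^0)\ge1/n$, because the effective conductance across an edge is at most the degree of either endpoint.

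The function $1/R_e(c)=\min\{f^\top L_cf:b_e^\top f=1\}$ is concave and nondecreasing in $c$. Concavity and the arithmetic–geometric mean inequality give

$$R_e(\bar c)\le\prod_{s=1}^SR_e(c^s)^{1/S}\le\big(c_e^{S+1}/c_e^1\big)^{1/S}\le(2n)^{1/S}\le2.$$

Finally, $p^\star\ge\bar c/(6n)$ entrywise. ∎

**Lemma 9.** *Let $M_0=0,M_1,\dots,M_T$ be a bounded martingale in Euclidean space. Suppose that, given the past, $M_l-M_{l-1}=\pm\xi_l$ with equal probabilities, where $\xi_l$ is determined by the past. Then*

$$\mathbb E\|M_T\|^4\le36\,\mathbb E\Big(\sum_l\|\xi_l\|^2\Big)^2.$$

*Proof.* Let $X_l=\|M_l\|^2$, which is a submartingale. Write $\mathbb E_{l-1}$ for expectation given the past. Then $\mathbb E_{l-1}X_l=X_{l-1}+\|\xi_l\|^2$, and

$$\mathbb E_{l-1}X_l^2=\big(X_{l-1}+\|\xi_l\|^2\big)^2+4\langle M_{l-1},\xi_l\rangle^2\le X_{l-1}^2+6\|\xi_l\|^2\,\mathbb E_{l-1}X_l.$$

Since $\mathbb E_{l-1}X_l\le\mathbb E_{l-1}X_T$, summing over $l$ gives $\mathbb EX_T^2\le6\,\mathbb E\big[X_T\sum_l\|\xi_l\|^2\big]$. Cauchy–Schwarz completes the proof. ∎
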